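# A polynomial pricing rule for column generation

Claude

*Autonomous unpublished manuscript*

**Abstract:** Column generation solves a restricted master problem, adds a column of negative reduced cost, and repeats. It can need exponentially many iterations. We show that the number becomes polynomial when reduced costs are divided by suitable random weights before the best column is chosen. The weights play the role of the normalization constraint of the improved primal simplex.

Take a linear program with $m$ rows and an optimal solution, and suppose that a feasible first master and a bound on the column norms are given. With high probability, the optimality gap satisfies a bound that is proportional to the largest dual norm encountered and otherwise halves every $\tilde O(m^{17/4})$ iterations. This holds for any number of columns, under degeneracy, and whichever optimal duals the master returns. With integer data bounded by $H\ge2$ and basic master solutions, an optimum is reached in $\tilde O(m^{21/4}\log H)$ iterations. An iteration is one master problem and one exact ratio pricing problem in real arithmetic; pivots are not counted.

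Some memory is necessary. Every rule that sees only the current basis and the improving columns needs exponentially many iterations on a set partitioning problem, if the master returns unfavorable optimal bases.

**Keywords:** Linear programming, column generation, pricing rules, degeneracy, primal algorithms

# 1 Introduction

We study the linear program

$$(\mathcal{LP}):\qquad z^*=\min\{c^Tx:\ Ax=b,\ x\ge 0\},$$

where $A$ has $m$ rows and $n$ columns. We assume that it has an optimal solution $x^*$, and we think of $n$ as too large for the columns to be listed. Column generation is the form that the primal simplex method takes in this setting. It optimizes over the known columns and then searches for an *improving* column, that is, one of negative reduced cost. Two difficulties stand in the way of a polynomial iteration bound.

## 1.1 Degenerate masters: a first difficulty

A degenerate master can have many optimal dual solutions. A new column cuts off the one just returned, but the next may be far away and have the same value. In the dual space this is Kelley's cutting plane method, whose worst case is exponential in the dimension (Nesterov, 2004, Section 3.3.2).

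The usual remedy is to price at another dual point. Wentges (1997) and Ben-Ameur and Neto (2007) use a point between the master's duals and a reference point, and Veinott (1967) cuts where such a segment leaves the feasible set. We know of no published bound for these schemes that is polynomial in the dimension and the number of digits required.

Such bounds are known for methods that query the center of a localization set instead of the master's optimum (Grötschel et al., 1988; Bertsimas and Vempala, 2004; Dadush, Végh and Zambelli, 2026). The recent strongly polynomial algorithms for linear programming (see Li et al., 2026) read the whole matrix.

## 1.2 Choice of the columns: a second difficulty

Even without degeneracy, the chosen column may improve the objective very little. Many alternatives to the most negative reduced cost have been proposed. They include steepest edge (Forrest and Goldfarb, 1992), lambda pricing (Bixby et al., 1992) and template pricing (Marshall et al., 2026). To our knowledge, none has a polynomial iteration bound.

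The improved primal simplex of Elhallaoui et al. (2011) instead combines several columns in a complementary problem. Emine et al. (2021) put weights in the normalization constraint of that problem, so that polynomially many directions give an approximate optimum. Dadush, Kober and Koh (2026) obtain exact results with a similar subproblem. In both cases, each direction requires solving a linear program whose columns can be about as numerous as those of $(\mathcal{LP})$.

Reweighting methods select few columns, with bounds polynomial in $m$ and $\log n$ (Clarkson, 1995; see also Alon et al., 2009, and Dasgupta et al., 2019). However, they keep a separate weight for every column and sample according to these weights. A pricing problem does not provide that kind of access.

## 1.3 Contribution and organization of the paper

We show that the normalization constraint alone is enough to obtain polynomial behavior, provided that the master keeps its recent columns. At each iteration, our rule adds the improving column with the best ratio

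$$\frac{\text{reduced cost of column } j}{|\text{an affine function of } A_j|}.$$

The affine function comes from a Gaussian distribution that is updated from past dual solutions. The master is not modified, and the rule needs no information about columns that are not improving, apart from an initial bound on their norms.

Theorem 1 gives the convergence bound stated in the abstract, and Corollary 1 gives exact optimality for integer data. Theorem 2 shows that no memoryless rule, even a randomized one, has such a guarantee for every choice of optimal bases.

Weighting the normalization to force progress is the idea of Emine et al. (2021). The ratio has the geometry of Veinott's cut, stretching along a nearly feasible direction goes back to Dunagan and Vempala (2008), and the sampling argument is of the type used by Haussler and Welzl (1987). The new step is to show that the ratio rule samples facets of an unknown cone at least in proportion to the Gaussian flow through them. It follows that the master's duals cannot keep carrying much Gaussian mass out of that cone.

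Section 2 fixes the framework and Section 3 defines the weights. Section 4 contains the estimates, from which Section 5 derives the iteration bounds. Section 6 gives the examples on which other rules fail.

# 2 Column generation generic framework

Norms are Euclidean unless indicated, and matrices carry the operator norm. We identify duplicate columns, so the pairs $(A_j,c_j)$ are distinct. We use exact real arithmetic and exact Gaussian samples.

## 2.1 Restricted master problem

For a set $\mathcal J$ of known columns, the master is

$$(\mathcal{RMP}):\qquad z=\min\{c_{\mathcal J}^Tx_{\mathcal J}:\ A_{\mathcal J}x_{\mathcal J}=b,\ x_{\mathcal J}\ge0\}.$$

The first master is assumed feasible. The solver returns an optimal primal solution and an optimal dual solution $\pi$. Writing $\bar c_j=c_j-\pi^TA_j$, we have

$$\pi^Tb=z,\qquad \bar c_j\ge 0\quad(j\in\mathcal J). \tag{1}$$

The choice of $\pi$ may depend on the instance and on the past of the run, but not on random numbers that have not yet been used.

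## 2.2 Pricing problem

If no column is improving, the current solution is optimal and the method stops. Otherwise, given weights $\lambda_j$, it adds a solution of

$$(\mathcal{PP}):\qquad \min\left\{\frac{|\lambda_j|}{|\bar c_j|}:\ \bar c_j<0\right\}.$$

This is the simplest form of the complementary problem. When all basic variables are left free, they can be eliminated, leaving $\min\{\bar c^Tv:\lambda^Tv\le1,\ v\ge0\}$. For positive weights, a column solving $(\mathcal{PP})$ gives an optimum of this problem. Unit weights give Dantzig's rule.

# 3 New weights for the pricing problem

Put $d=m+2$ and define, in $\mathbb R^d$,

$$a_j=(A_j,c_j,1),\qquad u=(-\pi,1,0),$$

so that $u^Ta_j=\bar c_j$. We assume that a number $U\ge\max_j\|a_j\|$ is known.

The rule stores a vector $s\in\mathbb R^d$ and a nonsingular $d\times d$ matrix $M$. Initially

$$s=s_0:=7\sqrt d\,(0,1,2U),\qquad M=I. \tag{2}$$

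At each iteration, once $\pi$ is known, it draws a fresh standard Gaussian vector $\xi\in\mathbb R^d$. It writes $p=s+M\xi=(g,\mu,\eta)$, with $g\in\mathbb R^m$, and uses the weights

$$\lambda_j=(p-\mu u)^Ta_j=\eta+(g+\mu\pi)^TA_j. \tag{3}$$

Iterations are grouped into *blocks*, and blocks into *stages*. Fix a failure probability $\delta\in(0,1)$. Stage $r=1,2,\dots$ has $k$ blocks of $N$ iterations, where

$$D=\left\lceil160\ln\frac{8dr^2}{\delta}\right\rceil,\qquad k=2dD^2,\qquad N=\left\lceil64\,d^{5/4}k^2\ln(72dk)\right\rceil. \tag{4}$$

During a block, $s$ and $M$ are fixed and no column is deleted. At its end, one of its $N$ iterations is chosen uniformly at random. With the vector $u$ of that iteration, we set

$$w=\frac{M^{-1}u}{\|M^{-1}u\|},\qquad s'=s+\frac1D\,Mw,\qquad M'=M\left(I+\frac1{D^2}\,ww^T\right), \tag{5}$$

and replace $(s,M)$ by $(s',M')$. At the end of a stage, $M$ is replaced by $M/2$.

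# 4 Theoretical results

The analysis concerns the cone

$$K=\{p=(g,\mu,\eta):\ \mu\ge0,\ p^Ta_j\ge0\ \text{ for all } j\}.$$

Its slice at $\mu=1$ is given by $c_j+g^TA_j\ge-\eta$, the constraints of a dual complementary problem with unit weights. We show that $s+M\xi$ remains in $K$ with good probability, although the rule never tests this.

Let $\varphi_d$ be the standard Gaussian density in dimension $d$, and let $\Phi$ be the one-dimensional distribution function. We use two published facts.

**(G1)** (Ball, 1993) For a convex body in $\mathbb R^d$, $d\ge2$, the integral of $\varphi_d$ over the boundary is at most $\Gamma:=4d^{1/4}$. Intersecting with large balls extends this to full-dimensional polyhedra.

**(G2)** (Gaussian isoperimetry; Borell, 1975) If a measurable set has Gaussian measure at least $\Phi(1)$, then its sum with the unit ball has measure at least $\Phi(2)$.

Fix a state $(s,M)$. The polyhedron

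$$Q=\{\xi:\ s+M\xi\in K\}$$

is full-dimensional, since $s_0$ is interior to $K$. Let $P(s,M)$ be its Gaussian measure. Column $j$ defines the face $F_j=\{\xi\in Q:(s+M\xi)^Ta_j=0\}$, with inner unit normal $h_j=M^Ta_j/\|M^Ta_j\|$. Let $\nu_j$ be the surface integral of $\varphi_d$ over $F_j$; it is zero unless $F_j$ is a facet. No two constraints of $K$ are proportional, so (G1) gives

$$\sum_j\nu_j\le\Gamma. \tag{6}$$

For a unit vector $w$, define

$$v_j(w)=\max\{0,-w^Th_j\},\qquad \omega(w)=\sum_j\nu_jv_j(w).$$

We call $\omega(w)$ the *outflow* in direction $w$. The *direction of an iteration* is $w=M^{-1}u/\|M^{-1}u\|$. For this direction, $v_j(w)>0$ exactly when column $j$ is improving.

**Lemma 1** *Conditionally on the past and on $\pi$, an iteration with direction $w$ adds column $j$ with probability at least $\nu_jv_j(w)$. In particular, $\omega(w)\le1$.*

**Proof.** We may assume that $F_j$ is a facet and $v_j(w)>0$. Let $G_j$ be the orthogonal projection of its relative interior on $w^\perp$. Each $y\in G_j$ comes from a unique point $y+T(y)w$ of $F_j$. Projection multiplies surface area by $v_j(w)$, so

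$$\nu_jv_j(w)=\int_{G_j}\varphi_{d-1}(y)\,\varphi_1(T(y))\,dy. \tag{7}$$

Since $\varphi_1\le1$, the projection of $\xi$ falls in $G_j$ with probability at least $\nu_jv_j(w)$.

Suppose that it does. Then the line $p+\mathbb Ru$ contains a point $\hat p=(\hat g,\hat\mu,\hat\eta)$ with $\hat\mu>0$, $\hat p^Ta_j=0$, and $\hat p^Ta_i>0$ for all $i\ne j$. We have $p-\mu u=\hat p-\hat\mu u$. Hence every improving column $i$ satisfies

$$\frac{\lambda_i}{|\bar c_i|}=\hat\mu+\frac{\hat p^Ta_i}{|\bar c_i|}\ge\hat\mu>0, \tag{8}$$

and only $i=j$ attains $\hat\mu$. Thus $j$ is the unique solution of $(\mathcal{PP})$. Summing the probabilities over $j$ gives $\omega(w)\le1$. □

The next proposition is the main estimate. If the method stops, we continue it in the analysis with the same $\pi$ and no new columns. Lemma 1 remains true, since all $v_j(w)$ are then zero.

**Proposition 1** *Let $w_1,\dots,w_N$ be the directions of a block. Conditionally on the history before the block,*

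$$\mathbb E\left[\frac1N\sum_{t=1}^N\omega(w_t)\right]\le\frac1k.$$

**Proof.** Put $\theta=1/(6\Gamma k)$ and $L=(d+1)\ln(3/\theta)$. Take a set $\mathcal F$ of at most $(3/\theta)^d$ unit vectors such that every unit vector is within distance $\theta$ of one of them. For $f\in\mathcal F$, let

$$\mathcal H_f=\{j:\ v_j(f)>\theta\},\qquad q_t(f)=\sum_{j\in\mathcal H_f}\nu_jv_j(w_t).$$

By Lemma 1, iteration $t$ adds a column of $\mathcal H_f$ with conditional probability at least $q_t(f)$.

Let $Z_t=\exp\left(\sum_{i<t}q_i(f)\right)$ if none of the iterations $i<t$ of the block added a column of $\mathcal H_f$, and let $Z_t=0$ otherwise. Since $(1-q)e^q\le1$, this is a nonnegative supermartingale with $Z_1=1$. By the maximal inequality, it ever exceeds $e^L$ with probability at most $e^{-L}$. Take a union bound over $\mathcal F$. Outside an event of probability at most $\theta/3$, for all $f$ and $t$,

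$$\text{no column of }\mathcal H_f\text{ added in the block before }t\quad\Longrightarrow\quad\sum_{i<t}q_i(f)\le L. \tag{9}$$

Assume (9). Let $\tilde v_{tj}=v_j(w_t)$ when this number exceeds $2\theta$, and let $\tilde v_{tj}=0$ otherwise. Fix $t$ and choose $f\in\mathcal F$ within distance $\theta$ of $w_t$. Each $v_j$ is 1-Lipschitz, so

$$\{j:\ \tilde v_{tj}>0\}\subseteq\mathcal H_f\subseteq\{j:\ v_j(w_t)>0\}.$$

All columns of $\mathcal H_f$ are therefore improving at iteration $t$. By (1), none of them was added earlier in the block. Since $\tilde v_{tj}\le1$, (9) gives

$$\sum_j\nu_j\tilde v_{tj}\sum_{i<t}\tilde v_{ij}\le\sum_{i<t}q_i(f)\le L.$$

Also $\sum_j\nu_j\tilde v_{tj}^2\le\omega(w_t)\le1$. Summing over $t$, we obtain

$$\sum_j\nu_j\Big(\sum_{t=1}^N\tilde v_{tj}\Big)^2\le(2L+1)N\le3LN.$$

The Cauchy–Schwarz inequality and (6) now yield

$$\frac1N\sum_t\omega(w_t)\le2\theta\Gamma+\frac1N\sum_j\nu_j\sum_t\tilde v_{tj}\le2\theta\Gamma+\sqrt{\frac{3\Gamma L}{N}}.$$

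The exceptional event adds at most $\theta/3\le\theta\Gamma$ to the expectation, and $3\theta\Gamma=1/(2k)$. Finally, $3/\theta\le72dk$ and $48(d+1)\le64d$. By (4), $N\ge12\Gamma Lk^2$, so the square root is at most $1/(2k)$. □

Next we show that an update along a direction of small outflow loses little Gaussian mass.

**Lemma 2** *The update (5) satisfies*

$$P(s',M')\ge P(s,M)-\frac{16}{D}\,\omega(w)-2e^{-D^2/2}.$$

**Proof.** Write $\xi=y+\tau w$ with $y\perp w$. Then

$$s'+M'\xi=s+M\xi',\qquad\text{where }\ \xi'=\xi+\frac{D+\tau}{D^2}\,w.$$

It suffices to bound the probability that $\xi\in Q$ and $\xi'\notin Q$. The event $|\tau|>D$ has probability at most $2e^{-D^2/2}$.

Suppose that $|\tau|\le D$, $\xi\in Q$ and $\xi'\notin Q$. The move from $\xi$ to $\xi'$ is forward along $w$ and has length at most $2/D$. It increases the coordinate $\mu$, because $Mw$ is a positive multiple of $u$. So it leaves $Q$ through a face $F_j$ with $v_j(w)>0$. Faces of dimension below $d-1$ project to null sets. Almost surely, then, $y$ belongs to one of the sets $G_j$ of Lemma 1, and $T(y)-2/D\le\tau\le T(y)$. In this range,

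$$\frac{\varphi_1(\tau)}{\varphi_1(T(y))}=\exp\frac{(T(y)-\tau)(T(y)+\tau)}2\le\exp\left(2+\frac2{D^2}\right)\le8.$$

Integration over $\tau$ gives at most $(16/D)\,\varphi_1(T(y))$. Integrating over $y\in G_j$ with (7) and summing over $j$ completes the proof. □

The halving at the end of a stage recovers the lost mass.

**Lemma 3** *If $P(s,M)\ge\Phi(1)$, then $s\in K$ and $P(s,M/2)\ge\Phi(2)$.*

**Proof.** Every half-space defining $Q$ has measure at least $\Phi(1)$, so it contains the unit ball. Thus $Q$ contains the unit ball, and in particular $s\in K$. The polyhedron associated with $(s,M/2)$ is $2Q=Q+Q$. It contains the sum of $Q$ and the unit ball, and (G2) applies. □

**Proposition 2** *With probability at least $1-\delta$, we have $s\in K$ at the end of every stage.*

**Proof.** Let $\omega_1,\dots,\omega_k\in[0,1]$ be the outflows of the directions used in the updates of stage $r$. By Proposition 1, each has conditional expectation at most $1/k$. Since $e^\omega\le1+2\omega$ on $[0,1]$,

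$$\mathbb E\exp\Big(\sum_i\omega_i\Big)\le(1+2/k)^k\le e^2.$$

Markov's inequality, (4) and $d\ge3$ give

$$\Pr\Big[\sum_i\omega_i>\frac D{160}\Big]\le e^{2-D/160}\le\frac{\delta}{2r^2}.$$

With probability at least $1-\delta$, this happens in no stage. In that case, Lemma 2 bounds the loss in $P$ over the $k$ updates of any stage by

$$0.1+4dD^2e^{-D^2/2}\le0.11,$$

where we used $D>500$ and $d\le e^D$.

Initially $s_0^Ta_j=7\sqrt d\,(c_j+2U)\ge7\sqrt d\,U$. Hence $s_0+\xi\in K$ whenever $\|\xi\|\le7\sqrt d$. Since $\mathbb E\|\xi\|^2=d$, we get $P(s_0,I)\ge48/49>\Phi(2)$.

Now $\Phi(2)-0.11>\Phi(1)$. A stage that starts with $P\ge\Phi(2)$ therefore has $P\ge\Phi(1)$ before its halving. By Lemma 3, it ends with $s\in K$ and $P\ge\Phi(2)$. The claim follows by induction. □

# 5 Polynomial column generation

The complete algorithm starts from (2) and performs the following for $r=1,2,\dots$, with the parameters (4).

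1. Repeat $k$ times:
   - (a) Perform $N$ iterations. In each, solve $(\mathcal{RMP})$ and stop if no column is improving. Otherwise, draw the weights (3) and add a solution of $(\mathcal{PP})$.
   - (b) Apply the update (5).
   - (c) Optionally, delete columns outside the support of the last primal solution.
2. Replace $M$ by $M/2$.

**Theorem 1** *Suppose that $(\mathcal{LP})$ has an optimal solution $x^*$, that the first master is feasible, and that $\|a_j\|\le U$ for all $j$. Stage $r$ has*

$$O\left(m^{17/4}\ln^7\frac{2mr}{\delta}\right)$$

*iterations. With probability at least $1-\delta$, for every completed stage $r$, the value $z$ of its last master satisfies*

$$z-z^*\le42\sqrt{m+2}\;U\,R\,\|x^*\|_1\;2^{-r},$$

*where $R$ is the largest value of $\sqrt{1+\|\pi\|^2}$ encountered so far.*

**Proof.** A stage has $kN=O(d^{17/4}D^7)$ iterations, which gives the first claim.

Each update multiplies $\det M$ by $1+D^{-2}$, and $(1+D^{-2})^k\ge4^d$. The halving divides the determinant by $2^d$. After $r$ stages, $\det M\ge2^{dr}$, and so $\|M\|\ge2^r$.

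Index the updates made so far by $i$. Let $u_i$ be the vector used in update $i$, and $z_i$ the value of the master that produced it. The update adds $\beta_iu_i$ to $s$, where $\beta_i=1/(D\|M^{-1}u_i\|)>0$ for the values of $D$ and $M$ at that time. It adds $(\beta_i/D)\,u_iw^T$ to $M$, a matrix of norm at most $\beta_iR$. Halving does not increase $\|M\|$. Therefore $2^r\le1+R\sum_i\beta_i$, and

$$\sum_i\beta_i\ge\frac{2^{r-1}}R. \tag{10}$$

By Proposition 2, we may assume that $s=s_0+\sum_i\beta_iu_i$ lies in $K$. We have $s_0^Ta_j\le21\sqrt d\,U$, and (1) gives $\sum_jx_j^*\,u_i^Ta_j=z^*-z_i$. Hence

$$0\le\sum_jx_j^*\,s^Ta_j\le21\sqrt d\,U\|x^*\|_1-\sum_i\beta_i(z_i-z^*).$$

Master values never increase, so $z_i\ge z$ for all $i$. Combining this with (10) proves the theorem. □

In the next statement, an *optimal basis* of a master is a basis that is both primal and dual feasible for it, and step (c) keeps the last such basis. The notation $\tilde O$ hides powers of the logarithms of $m$, $\log H$ and $1/\delta$.

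**Corollary 1** *Suppose that $(\mathcal{LP})$ has an optimal solution and that the entries of $A,b,c$ are integers of absolute value at most $H\ge2$. Suppose also that the first master contains a feasible basis and that the solver returns optimal bases. Take $U=\sqrt d\,H$. Each of the following holds with probability at least $1-\delta$.*

1. *The master's solution is optimal for $(\mathcal{LP})$ within $\tilde O(m^{21/4}\log H)$ iterations. If all feasible bases are nondegenerate, the algorithm has also stopped by then.*
2. *After an explicit perturbation of $b$, the algorithm stops within $\tilde O(m^{25/4}\log H)$ iterations with an optimal basis of the original problem, even if that problem is degenerate.*

**Proof.** Let $\Delta=(mH)^m$ and take $x^*$ basic. By Cramer's rule, the entries of $x^*$ and of every $\pi$ are at most $\Delta$ in absolute value. Two different basic objective values differ by at least $\Delta^{-2}$. Theorem 1 therefore gives $z=z^*$ after $O(m\log(mH))$ stages. If the current basis is nondegenerate, complementary slackness shows that its multipliers are optimal for the dual of $(\mathcal{LP})$. No column is then improving.

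For the second part we use the classical lexicographic perturbation. Let $j_1,\dots,j_m$ be the initial feasible basis, put $\Theta=\Delta+1$, and replace $b$ by

$$b'=\Theta^mb+\sum_{i=1}^m\Theta^{i-1}A_{j_i}.$$

For any basis $\mathcal B$, each entry of $|\det A_{\mathcal B}|\,A_{\mathcal B}^{-1}b'$ is a polynomial in $\Theta$ with integer coefficients. The coefficients below degree $m$ are at most $\Delta$ in absolute value and are not all zero. The entry is thus nonzero and has the sign of its highest nonzero coefficient.

It follows that every basis is nondegenerate for $b'$, that the initial basis remains feasible, and that every basis feasible for $b'$ is feasible for $b$. The dual constraints are unchanged, so the perturbed problem has an optimal basis, and any such basis is optimal for $b$. In the argument above, only the bound on $\|x^*\|_1$ changes. Its logarithm becomes $O(m^2\log(mH))$. □

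**Remark 1 (storage).** With basic solutions and deletion in step (c), the masters after the first block have at most $m+N=\tilde O(m^{13/4})$ columns. The iteration used in (5) can be drawn in advance. The rule itself then stores $O(m^2)$ numbers.

**Remark 2 (solving the pricing problem).** The proofs use the exact solution of $(\mathcal{PP})$ only in the situation of (8). In all other cases, any improving column will do. The method of Dinkelbach (1967) is therefore sufficient.

Start with an improving column $j$. If $\lambda_j\le0$, return it. Otherwise, set $\sigma=\lambda_j/|\bar c_j|$ and minimize $\bar c_i+\lambda_i/\sigma$ over all columns. By (3), this is an ordinary pricing problem with modified multipliers. If the minimum is negative and the minimizer is improving, make it the new $j$ and repeat. Otherwise, return $j$.

The value $\sigma$ strictly decreases, so the process is finite. In the situation of (8), we have $\sigma\ge\hat\mu$ and $\lambda_i+\sigma\bar c_i=\hat p^Ta_i+(\sigma-\hat\mu)\bar c_i$. Only improving columns can make this negative, so the correct column is returned. Implemented in this way, the rule produces a supporting cut along a random line. Our bounds count ratio problems, not these inner calls.

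# 6 Examples

## 6.1 A nondegenerate example

Emine et al. (2021) use the weights $\|A_{\mathcal B}^{-1}A_j\|_\infty$ in their complementary problem. Used directly as a pricing rule, these weights can be exponentially slow. For an integer $\ell\ge2$, take

$$\min\Big\{\sum_{i=0}^{\ell}(\ell-i)^2x_i:\ \sum_ix_i=1,\ \ \sum_ii\,x_i+y=\ell+1,\ \ x,y\ge0\Big\},$$

and start from the basis $\{x_0,y\}$.

If the master contains $x_0,\dots,x_i,y$, its unique optimal basis is $\{x_i,y\}$. For $j>i$, we have $\bar c_j=-(j-i)(2\ell-i-j)$ and $A_{\mathcal B}^{-1}A_j=(1,j-i)$. The normalized reduced cost is $-(2\ell-i-j)$, so the rule chooses $j=i+1$. It adds $\ell$ columns in all. By Corollary 1, the rule of Section 3 needs $\tilde O(\log\ell)$ iterations.

## 6.2 A degenerate example for all memoryless rules

We say that a rule has *$S$ bits of memory* if the improving column it selects depends only on the following:

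- the vector $b$ and the current optimal basis;
- the list of all currently improving columns, with their costs;
- fresh random bits;
- $S$ bits carried over from earlier iterations.

Its computing power is unrestricted. Dantzig's rule, steepest edge, lambda pricing and random pricing all have $S=0$.

**Theorem 2** *Let $m$ be a positive multiple of $48$. For every rule with $S$ bits of memory, there are a set partitioning linear program with $m$ rows and integer costs in $[1,m/2]$, a first master, and a way of choosing optimal bases with the following property. With probability at least $3/4$, the master's value is at least $\frac{24}{23}z^*$ throughout the first*

$$\tau=\left\lfloor\tfrac12\,2^{-S/2}e^{m/1152}\right\rfloor$$

*iterations, even if no column is deleted.*

**Proof.** Group the rows into $q=m/2$ pairs. A *transversal* is a set containing one row from each pair. We identify a set of rows with its incidence vector and take $b=\mathbf 1$.

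The first master contains the full set at cost $q$, each singleton at cost $1$, and the complement of each singleton at cost $q$. The other columns are all transversals, at cost $2q/3$ each, and one special column. The special column is the complement of a transversal $G$ and costs $7q/24$. It is numbered last, and the numbering of the other columns does not depend on $G$. Combining it with $G$ shows that $z^*\le23q/24$.

For a transversal $X$, let $\mathcal B(X)$ consist of:

- the full set;
- the complements of the singletons outside $X$;
- the singletons in $X$, except the one from the first pair.

These $m$ columns span $\mathbb R^m$. They form a feasible basis of value $q$, whose multiplier vector is the incidence vector of $X$. At this basis, no column of the first master is improving. A transversal $Y$ is improving exactly when $|Y\cap X|>2q/3$. The special column is improving exactly when $|X\setminus G|>7q/24$.

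Draw $G$ uniformly. Given $G$, draw independent transversals $X_1,\dots,X_\tau$, each agreeing with $G$ on each pair independently with probability $3/4$. At iteration $t$, the solver returns $\mathcal B(X_t)$ whenever that basis is optimal for the master.

For a memory state $\sigma$, let $Y_{t,\sigma}$ be the column that the rule would select at $\mathcal B(X_t)$ from the list $\{Y:|Y\cap X_t|>2q/3\}$, using its random bits for iteration $t$. This column depends only on $X_t$, $\sigma$ and those bits. Given these, the pairs of a later $X_{t'}$ are independent, and each agrees with $X_t$ with probability $5/8$. Each therefore agrees with $Y_{t,\sigma}$ with probability at most $5/8$. Since $2/3-5/8=7/24-1/4=1/24$, Hoeffding's inequality gives

$$\Pr\big[|Y_{t,\sigma}\cap X_{t'}|>2q/3\big]\le e^{-q/288},\qquad \Pr\big[|X_t\setminus G|>7q/24\big]\le e^{-q/288}.$$

There are at most $2^S\tau^2$ such events, so with probability at least $3/4$ none occurs. In that case, induction on $t$ shows that $\mathcal B(X_t)$ is optimal for master $t$, that the special column is not improving, and that the rule adds some $Y_{t,\sigma}$. The value thus remains $q$. By averaging, we can fix $G,X_1,\dots,X_\tau$ so that the same probability bound holds over the rule's random bits alone. □

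The two columns that improve this example sum to the only column with a positive value. They form a compatible combination of the kind that the improved primal simplex seeks. Theorem 2 shows that a memoryless rule can fail to find any improvement for exponentially long. Corollary 1 applies to the same instances and the same solver, and gives a polynomial bound for our rule.

# 7 Summary of results and future research

A random affine normalization of the reduced costs makes column generation reach an optimum of an integer-data linear program in polynomially many iterations, with high probability. The iterates are ordinary master solutions, their cost never increases, and every added column is improving. When the choice of optimal bases is uncontrolled, no memoryless rule has such a guarantee.

The bound depends on the size of the data, so it is not strongly polynomial. It does not count the pivots inside a master, and so it does not give a polynomial pivot rule for the simplex method. Our constants are far too large for direct use. It remains to determine how small the master can be made, whether an efficient deterministic rule has the same guarantee, and whether much shorter blocks work in practice.
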